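# Saturation of Landweber Iteration with Neural Operator Surrogates under the Tangential Cone Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Gai, Iglesias, Lu and Werner recently proved that Landweber iteration with a learned surrogate and a compact preconditioner converges as the combined data and forward error $\Delta$ tends to zero. If the surrogate satisfies a tangential cone condition, their theorem needs no derivative accuracy. We determine how far this statement can be improved.

When the cone condition is imposed only at the solution, compactness of the preconditioner is necessary, even for linear problems. When it holds between all points of a ball, with constant $\eta\in(0,1)$, we prove convergence and rates without compactness. This requires a small enough step size and a forward map with injective derivative that is linear or satisfies a range invariance condition with a small constant.

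For injective compact linear problems whose consecutive singular values have ratio tending to one, the worst-case rate in the norm induced by the preconditioner saturates at exactly the exponent
$$\frac{2\sqrt{1-\eta^2}}{1+3\sqrt{1-\eta^2}}<\frac12 .$$
The lower bound is realised by encoder–network–decoder operators. It holds for every small nonzero initial error, however smooth, and for every stopping rule. For the same problems and source orders $\mu$ strictly between the saturation index and one, the optimal order $\Delta^{\mu/(1+\mu)}$ is guaranteed if and only if the derivative error is $O(\Delta^{1/(1+\mu)})$.

## 1 Introduction

When the forward map of an inverse problem is expensive, one can train a neural operator once and run an iterative regularisation method on the network. A gradient method then depends on two approximations, one of the values and one of the derivative. Derivative data are costly to generate, so it matters what is lost when only the values are accurate. We study this question for Landweber iteration.

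For an exact linear forward map $A$ and noise level $\delta$, Landweber iteration does not saturate. If the initial error lies in the range of $(A^*A)^{\mu/2}$, the discrepancy principle gives the optimal order $\delta^{\mu/(1+\mu)}$ for every $\mu>0$ (Engl et al., 1996). For a nonlinear map $\mathcal F$, Hanke et al. (1995) obtain this order for $\mu\le1$ and small source elements. They assume the range invariance condition $D\mathcal F(m)=R_mD\mathcal F(m^\dagger)$ with $\|R_m-I\|\le K\|m-m^\dagger\|$. Rates in Hilbert scales are due to Neubauer (2000) and Egger and Neubauer (2005), and Jin (2024) treats Banach spaces. Kirisits et al. (2025, Section 3.2.4) review the structural hypotheses under which rates are known. Scherzer (1995) and Kindermann (2017) prove weak convergence under cone conditions imposed only at the solution.

Let $\mathcal M$ and $\mathcal Y$ be infinite-dimensional real separable Hilbert spaces, and consider the equation $\mathcal F(m^\dagger)=y^\dagger$ with noisy data $y^\delta$. A preconditioner is a bounded, self-adjoint, positive and injective operator $C$ on $\mathcal M$. It defines the Hilbert space $X=\mathcal M_C=\operatorname{ran}C^{1/2}$ with norm $\|C^{-1/2}h\|_{\mathcal M}$. Gai et al. (2026) study the iteration
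$$m_{k+1}=m_k-\omega\,DG(m_k)^*\bigl(G(m_k)-y^\delta\bigr),\tag{1}$$
where $G$ is a surrogate for $\mathcal F$ and the adjoint is taken in $X$. One of their two alternative hypotheses is the inequality
$$\|G(m')-G(m)-DG(m)(m'-m)\|\le\eta\,\|G(m')-G(m)\|\tag{2}$$
for $m'=m^\dagger$ and all $m$ in a ball of $X$. We call this the *one-point cone condition*. Under it, and for compact $C$, they prove convergence in $\mathcal M$ as the data and forward errors vanish, whatever the derivative error. They leave open both convergence rates and non-compact $C$.

A surrogate is trained before $m^\dagger$ is known. It is therefore natural to require (2) for all pairs $m,m'$ in a ball, which we call the *two-point cone condition*. The rates under this condition are governed by
$$\gamma(\eta):=\frac{2\sqrt{1-\eta^2}}{1+\sqrt{1-\eta^2}},\qquad \frac{\gamma(\eta)}{1+\gamma(\eta)}=\frac{2\sqrt{1-\eta^2}}{1+3\sqrt{1-\eta^2}} .\tag{3}$$
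The second expression equals $\frac12-\frac{\eta^2}{16}+O(\eta^4)$ for small $\eta$ and decreases to zero as $\eta\to1$.

We prove the following results.

- Under the one-point condition, the convergence theorem of Gai et al. fails for every non-compact $C$. For no $C$ can its conclusion be strengthened to convergence in $X$ (Section 2).
- Under the two-point condition and a range invariance assumption on $\mathcal F$, the stopped iterates converge in $X$ for every $C$. We give rates with and without derivative accuracy (Section 3).
- If also $D\mathcal F(m^\dagger)$ is compact on $X$, with singular values satisfying $\sigma_{j+1}/\sigma_j\to1$, the worst-case rate saturates below $\Delta^{1/2}$. For linear problems the upper and lower exponents coincide, and the saturation index is $\gamma(\eta)$. For these problems and $\gamma(\eta)<\mu<1$, we also find the exact exponent as a function of the derivative error (Section 4).
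- The construction yields a $C^1$ forward map for which exact Landweber iteration saturates in the same way. Thus the bound $K\|m-m^\dagger\|$ of Hanke et al. cannot be replaced by a positive constant, however small (Section 4.4).

To our knowledge, neither the exponent (3) nor these lower bounds were known. The closest worst-case analysis we know is that of Vernimmen and Glineur (2025), for gradient descent on smooth convex functions with relative gradient errors. It does not address source conditions.

Several of our tools come from elsewhere. Lemma 3.6 is a discrete estimate with a sharp constant in the spirit of weighted maximal regularity, which holds for time weights $t^\gamma$ precisely when $\gamma<1$ (Auscher and Axelsson, 2011). Its proof uses a storage function in the sense of Willems (1972). The idea that small-gain bounds are sharp against time-varying perturbations comes from robust control (Megretski and Treil, 1993). Czarnecki et al. (2017) note that networks can interpolate prescribed values and derivatives. Here this has to be done without increasing the cone constant, and the appendix gives that construction.

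**Conventions.** Unlabelled norms, inner products and adjoints refer to $X$ and $\mathcal Y$. We write $A:=D\mathcal F(m^\dagger)|_X$, and $B_r$ is the closed ball of radius $r$ about $m^\dagger$ in $m^\dagger+X$. Multiplying $\mathcal F$, $G$ and the data by $\sqrt\omega$, we take $\omega=1$. We set $e_k:=m_k-m^\dagger$ and $r_k:=G(m_k)-y^\delta$. The discrepancy principle stops at the first index $k_*$ with $\|r_{k_*}\|\le\tau\Delta$.

A *neural operator* is a map $\Phi\circ f\circ\Psi$, where $\Psi:\mathcal M\to\mathbb R^n$ and $\Phi:\mathbb R^{n'}\to\mathcal Y$ are bounded and linear, and $f$ is a one-hidden-layer network with a fixed nonpolynomial $C^1$ activation. This class is invariant under translations of the input and output.

## 2 Necessity of a compact preconditioner

Our constructions use two standard facts. First, let $\psi$ be a $C^1$ map between finite-dimensional spaces, defined near a compact set. Networks approximate $\psi$ and $D\psi$ simultaneously and uniformly on that set (Pinkus, 1999, Theorem 4.1, applied after a smooth truncation).

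Second, since $1/t$ is not integrable at zero, for all $\xi,s>0$ there is a smooth non-increasing $\chi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes on $[\xi s,\infty)$ and satisfies $t|\chi'(t)|\le\xi$. We call it a $(\xi,s)$-cutoff. For a bounded linear $R$, the map $S(x)=\chi(\|x\|)Rx$ satisfies
$$\|S(x)\|\le\xi s\|R\|,\qquad\|DS(x)-\chi(\|x\|)R\|\le\xi\|R\|.\tag{4}$$

The one-point condition restricts $DG(m)$ only in the direction $m-m^\dagger$. A single step can therefore add an error that is almost invisible in the data.

**Theorem 2.1 (Failure under the one-point condition).** *Let $\mathcal F:\mathcal M\to\mathcal Y$ be linear, compact and injective, with $\|A\|\le1/2$. Let $0<\eta<1/2$, $\tau>1$ and $m_0\in B_{\rho/2}\setminus\{m^\dagger\}$. There are neural operators $G_n$ and levels $\delta_n>0$ with the following properties.*

*(i) On $B_\rho$, each $G_n$ satisfies $\|DG_n\|\le1$ and the one-point cone condition, and $\Delta_n:=\delta_n+\sup_{B_\rho}\|G_n-\mathcal F\|\to0$.*

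*(ii) For the data $y^{\delta_n}=y^\dagger$, the stopped iterates $\widehat m_n$ satisfy $\inf_n\|\widehat m_n-m^\dagger\|>0$.*

*(iii) If $C$ is not compact, then also $\inf_n\|\widehat m_n-m^\dagger\|_{\mathcal M}>0$.*

*Proof.* Translate so that $m^\dagger=0$ and $y^\dagger=0$. The space $\operatorname{ran}C$ is dense in $X$, and $\langle Cy,h\rangle=\langle y,h\rangle_{\mathcal M}$. Hence orthogonal projections in $X$ onto finite-dimensional subspaces of $\operatorname{ran}C$ extend boundedly to $\mathcal M$.

Choose an $X$-orthonormal sequence $z_i\in\operatorname{ran}C$ orthogonal to $m_0$. If $C$ is not compact, its spectral subspace for some interval $[c,\infty)$ with $c>0$ is infinite-dimensional. In that case choose the $z_i$ in this subspace, so that $\|z_i\|_{\mathcal M}^2\ge c$.

Let $P_i$ project orthogonally onto a finite-dimensional space $V_i\subset\operatorname{ran}C$ containing $z_i$, with $P_i\to I$ strongly. Since $A$ is compact, $A_i:=AP_i\to A$ in norm and $Az_i\to0$. For large $i$ and a $(\xi,1)$-cutoff $\chi$, define on $V_i$
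$$\psi(x)=Ax+S(x),\qquad S(x)=\tfrac14\,\chi(\|x-P_im_0\|)\,\langle z_i,x\rangle\,\frac{A_im_0}{\|A_im_0\|}.$$

Since $\langle z_i,x\rangle=\langle z_i,x-P_im_0\rangle$, estimate (4) gives $\|S(x)\|\le\xi$ and $\|DS(x)x\|\le\xi(1+\rho)$ for $\|x\|\le\rho$. For small $\xi$ we have $\|Ax\|\ge\|A_im_0\|/2$ on the support of $S$. Decreasing $\xi$ further, we obtain $\psi(0)=0$ and, for $\|x\|\le\rho$,
$$\|D\psi(x)\|\le\tfrac78,\qquad\|\psi(x)-D\psi(x)x\|\le\tfrac\eta2\|\psi(x)\|,\qquad\|\psi(x)\|\ge\tfrac12\|Ax\|\ge c_i\|x\|,$$
with $c_i>0$. Thus every network $f$ close enough to $\psi$ in $C^1$ gives a neural operator $G=f\circ P_i$ with $\|DG\|\le1$ and the one-point condition on $B_\rho$.

Fix $0<\Delta<\|Am_0\|/(2\tau)$. Put $x_k=(I-A^*A)^km_0$ and $a_0=\|Am_0\|/4$, and choose $N\ge1$ with $\|Ax_N\|<\Delta/2$. The first iterate for $\psi\circ P_i$ is
$$\bar m_1=(I-A_i^*A_i)m_0-\tfrac14\|A_im_0\|z_i.$$
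Set $\bar m_k=(I-A_i^*A_i)^{k-1}\bar m_1$. For $1\le k\le N$,
$$\bar m_k=x_k-a_0z_i+o(1)\qquad(i\to\infty).$$
In particular $\langle z_i,\bar m_k\rangle\to-a_0$. For large $i$ and small $\xi$, these points lie in the interior of $B_\rho$ and their projections avoid the support of $S$. They are therefore the iterates for $\psi\circ P_i$.

The sequence $z_i$ is weakly null in $X$ and in $\mathcal M$. For large $i$ we thus have $\|A_i\bar m_N\|<\Delta$ and $\|\bar m_k\|>a_0/2$ for $1\le k\le N$. In the non-compact case we also have $\|\bar m_k\|_{\mathcal M}>a_0\sqrt c/2$.

Choose $i$, then $\xi$, then $f$, so that these strict inequalities persist for $G$ and $\sup_{B_\rho}\|G-\mathcal F\|<\Delta$. Then $1\le k_*\le N$. Set $\delta=\Delta-\sup_{B_\rho}\|G-\mathcal F\|$ and let $\Delta$ run through a null sequence. ∎

For $\tau$ as in Gai et al. (2026, Section 5), these examples satisfy every hypothesis of their convergence theorem except, possibly, compactness of $C$. That theorem therefore holds for a given preconditioner if and only if the preconditioner is compact.

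## 3 Convergence rates under the two-point cone condition

### 3.1 Standing assumptions and descent

Fix $0<\eta<1$.

**Assumption 3.1 (Forward problem).** The map $\mathcal F$ is $C^1$ on an open set $U\subset\mathcal M$ containing $B_{2\rho}$, the operator $A$ is injective, and $m_0\in B_{\rho/2}$. For some $\vartheta\ge0$ with $7\vartheta<\min\{\eta,1-\eta\}$,
$$\|(D\mathcal F(m)-A)h\|\le\vartheta\|Ah\|\qquad(m\in B_{2\rho},\ h\in X).\tag{5}$$
We write $\eta_\pm:=\eta\pm7\vartheta\in(0,1)$.

**Assumption 3.2 (Parameters).** The numbers $L$ and $\tau>0$ satisfy $2\|A\|\le L\le1$ and
$$c_\tau:=2(1-\eta)-L^2-2(1+\eta)/\tau>0.$$

**Remark 3.3.** For linear problems, $\vartheta=0$ and $\eta_\pm=\eta$. The condition of Hanke et al., posed in $X$, gives (5) with $\vartheta=2K\rho$. Because $\omega$ has been absorbed into $A$, Assumption 3.2 can always be met with a small step size and a large $\tau$. For $L=1$ and $\eta<1/2$, the condition on $\tau$ is that of Gai et al.

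**Definition 3.4 (Surrogate class).** For $0<\Delta\le1$ and $\varepsilon_D\in(0,\infty]$, let $\mathcal S(\Delta,\varepsilon_D)$ be the set of pairs $(G,y^\delta)$ such that $G\in C^1(U,\mathcal Y)$ satisfies (2) for all $m,m'\in B_{2\rho}$, and
$$\sup_{B_{2\rho}}\|DG\|\le L,\qquad\|y^\delta-y^\dagger\|+\sup_{B_{2\rho}}\|G-\mathcal F\|\le\Delta,\qquad\sup_{B_{2\rho}}\|DG-D\mathcal F\|\le\varepsilon_D .$$

The last norm is that of $\mathcal L(X,\mathcal Y)$, so it is the $C^{1/2}$-weighted derivative error of Gai et al. We measure smoothness by the source condition
$$e_0=(A^*A)^{\mu/2}v,\qquad\|v\|\le\rho/2,\qquad\mu>0.\tag{6}$$

Assumptions 3.1 and 3.2 are in force from now on. Constants in $\lesssim$ and $\asymp$ may depend on the fixed problem, parameters and exponents. They never depend on $\Delta$, $\varepsilon_D$, $(G,y^\delta)$ or time indices.

We recall the usual descent argument, which does not use compactness. Let $m_k,\tilde m\in B_{2\rho}$ and $\|G(\tilde m)-y^\delta\|\le\tilde\Delta$. By (2),
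$$\|DG(m_k)(m_k-\tilde m)-r_k\|\le\eta\|r_k\|+(1+\eta)\tilde\Delta.$$
Expanding the square in (1) gives
$$\|m_{k+1}-\tilde m\|^2\le\|m_k-\tilde m\|^2-(2-2\eta-L^2)\|r_k\|^2+2(1+\eta)\tilde\Delta\|r_k\|.\tag{7}$$
With $\tilde m=m^\dagger$ and $\tilde\Delta=\Delta$, induction yields
$$\|e_{k+1}\|^2\le\|e_k\|^2-c_\tau\|r_k\|^2\qquad(k<k_*).\tag{8}$$
Hence $k_*<\infty$, and $m_k\in B_{\rho/2}$ for $k\le k_*$. Integrating (5) gives
$$\|r_k-Ae_k\|\le\vartheta\|Ae_k\|+\Delta\quad(k\le k_*),\qquad\text{so}\qquad\|Ae_{k_*}\|\lesssim\Delta.\tag{9}$$

The two-point condition turns accuracy of the values into a relative bound on the search direction.

**Lemma 3.5 (Form of the search direction).** *Let $(G,y^\delta)\in\mathcal S(\Delta,\infty)$. For $k<k_*$ we can write $e_{k+1}=e_k-A^*g_k-q_k$, where*
$$\|g_k-Ae_k\|\le\eta_+\|Ae_k\|+2\Delta,\qquad\|g_k\|\le2\|r_k\|,\qquad\|q_k\|\le4\Delta\|r_k\|/\rho .$$

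*Proof.* For $\|h\|=\rho$, we have $\|G(m_k+h)-G(m_k)-Ah\|\le\vartheta\|Ah\|+2\Delta$. Put $\eta_1=\eta+\vartheta+\eta\vartheta<1$. Condition (2) and homogeneity give
$$\|(DG(m_k)-A)h\|\le\eta_1\|Ah\|+4\Delta\|h\|/\rho\qquad(h\in X).$$
The set
$$\{A^*f+q:\ \|f\|\le\eta_1\|r_k\|,\ \|q\|\le4\Delta\|r_k\|/\rho\}$$
is convex and weakly compact. Its support function is $\|r_k\|$ times the right-hand side of the preceding inequality. By the separation theorem, it contains $(DG(m_k)-A)^*r_k$.

Take $g_k=r_k+f$ and $q_k=q$. The bounds follow from (9), since $\vartheta+\eta_1(1+\vartheta)=(1+\eta)(1+\vartheta)^2-1\le\eta_+$. ∎

### 3.2 Propagation of smoothness

For $0<\beta<1$, call a finite or infinite sequence $(d_k)$ in $X$ *$\beta$-admissible* if
$$d_{k+1}=d_k-A^*g_k\qquad\text{with}\qquad\|g_k-Ad_k\|\le\beta\|Ad_k\|.$$
Since $\|A\|\le1$, all $d\in X$ and $g\in\mathcal Y$ satisfy
$$\|d-A^*g\|^2\le\|d\|^2+\|g-Ad\|^2-\|Ad\|^2.\tag{10}$$
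The norms of an admissible sequence therefore decrease strictly until it reaches zero. The exponent (3) comes from the next lemma.

**Lemma 3.6 (Weighted energy estimate).** *Let $(d_k)$ be $\beta$-admissible with $d_0=A^*w_0$, and let $\gamma=\gamma(\beta)$. Put $w_k=w_0-\sum_{i<k}g_i$, so that $d_k=A^*w_k$. For all real $T\ge1$ and all $k$,*
$$(k+T)^{\frac{\gamma-1}2}\|w_k\|+(k+T)^{\frac\gamma2}\|d_k\|\lesssim T^{\frac{\gamma-1}2}\|w_0\|+T^{\frac\gamma2}\|d_0\|,$$
*with a constant depending only on $\beta$.*

*Proof.* Put $\kappa=\sqrt{1-\beta^2}$ and $a=1-\gamma$, so that $2\kappa a=\gamma(1-\kappa)$. For $0\le\lambda\le1/4$ define
$$p_0(\lambda)=(1-\kappa)(\lambda+\kappa\lambda^2),\qquad W_t(\lambda)=at^{\gamma-1}+t^\gamma p_0(\lambda).$$
For $t\ge2$ and $s=1/t$, set
$$p=t^{-\gamma}W_t=as+p_0,\qquad\tilde p=t^{-\gamma}W_{t-1}=as(1-s)^{-a}+(1-s)^\gamma p_0 .$$
We have $p\le13/16$, so
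$$\Theta(s,\lambda):=\kappa^2\lambda^2+\tilde p-p-\frac{(\lambda-p)^2}{1-p}$$
is smooth on $[0,\frac12]\times[0,\frac14]$. Its Taylor polynomial of degree two at the origin is
$$\kappa^2\lambda^2+a^2s^2-\gamma(1-\kappa)s\lambda-(\kappa\lambda-as)^2=0 .$$
Hence $|\partial_s\Theta|\le K(s+\lambda)^2$. Direct calculation also gives
$$\Theta(0,\lambda)=\frac{\kappa^2(1-\kappa)\lambda^3(1-\lambda)}{1-p_0(\lambda)}\ge c\lambda^3$$
with $c>0$. Therefore $\Theta\ge c\lambda^3-Ks(s+\lambda)^2$. This is nonnegative when $\lambda/s$ exceeds a fixed constant, and is at least $-K's^3$ otherwise. Since $\tilde p\ge as$, we obtain $\Theta\ge-K''s^2\tilde p$.

For real $w$ and $g$,
$$\begin{aligned}&(g-\lambda w)^2-\beta^2\lambda^2w^2+\tilde pw^2-p(w-g)^2\\&\qquad=(1-p)g^2-2(\lambda-p)wg+(\kappa^2\lambda^2+\tilde p-p)w^2\ \ge\ \Theta w^2 .\end{aligned}$$
Multiplication by $t^\gamma$ gives
$$W_t(\lambda)(w-g)^2\le(1+K''t^{-2})W_{t-1}(\lambda)w^2+t^\gamma\bigl[(g-\lambda w)^2-\beta^2\lambda^2w^2\bigr].$$

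By the spectral theorem, this inequality of quadratic forms holds with $AA^*$ in place of $\lambda$ and with $w,g\in\mathcal Y$. Take $w=w_k$, $g=g_k$ and $t=k+T+1$. The bracket is then nonpositive by admissibility. Thus $V_k:=\langle W_{k+T}(AA^*)w_k,w_k\rangle$ satisfies $V_{k+1}\le(1+K''(k+T+1)^{-2})V_k$, and so $V_k\lesssim V_0$. Finally,
$$V_k\asymp(k+T)^{\gamma-1}\|w_k\|^2+(k+T)^\gamma\|d_k\|^2.\qquad∎$$

To apply the lemma at several spectral scales, define for $x\in\operatorname{ran}A^*$
$$[x]_\gamma:=\inf\sum_i\Bigl(T_i^{\frac{\gamma-1}2}\|w^i\|+T_i^{\frac\gamma2}\|A^*w^i\|\Bigr).$$
The infimum is over finite decompositions $x=\sum_iA^*w^i$ and numbers $T_i\ge1$. This quantity is subadditive.

**Lemma 3.7 (Perturbed sequences).** *Let $0<\beta<1$ and $\gamma=\gamma(\beta)$. Suppose that, for $j\le k<l$,*
$$e_{k+1}=e_k-A^*g_k-q_k,\qquad\|g_k-Ae_k\|\le\beta\|Ae_k\|+2\Delta.$$
*For $x\in\operatorname{ran}A^*$ and $N\ge\max\{1,l-j\}$, put*
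$$E=\|e_j-x\|+N^{-\gamma/2}[x]_\gamma+\sqrt N\Delta+\sum_{j\le k<l}\|q_k\| .$$
*Then $e_l=A^*w+z$ with $\|w\|\lesssim\sqrt NE$ and $\|z\|\lesssim E$. If $l-j\ge N/2$, then $\|e_l\|\lesssim E$.*

*Proof.* Write $g_k=(I+R_k)Ae_k+n_k$, where $R_k$ has rank at most one, $\|R_k\|\le\beta$ and $\|n_k\|\le2\Delta$. With these $R_k$ held fixed, the recursion is linear. Define
$$U_j=I,\qquad U_{k+1}=\bigl(I-A^*(I+R_k)A\bigr)U_k.$$
Each sequence $(U_kh)_k$ is $\beta$-admissible, and each factor has norm at most one by (10).

The $q_k$ therefore contribute at most $\sum\|q_k\|$ to $\|e_l\|$. By (10), the part $z_k$ of the solution driven by the $n_k$ satisfies
$$\|z_{k+1}\|^2-\|z_k\|^2\le(\beta\|Az_k\|+2\Delta)^2-\|Az_k\|^2\le\frac{4\Delta^2}{1-\beta^2}.$$
Hence $\|e_l-U_lx\|\lesssim E$.

Take a decomposition of $x$ whose terms $b_i$ in the definition of $[x]_\gamma$ satisfy $\sum b_i\le2N^{\gamma/2}E$. If $T_i\le N$, Lemma 3.6 gives $U_lA^*w^i=A^*\tilde w^i$ with $\|\tilde w^i\|\lesssim N^{(1-\gamma)/2}b_i$. If $T_i>N$, or if $l-j\ge N/2$, it gives $\|U_lA^*w^i\|\lesssim N^{-\gamma/2}b_i$. Summing over $i$ proves both claims. ∎

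### 3.3 Error bounds at the stopping index

**Theorem 3.8 (Convergence and rates).** *Let Assumptions 3.1 and 3.2 hold, and put $\gamma=\gamma(\eta_+)$. The preconditioner need not be compact.*

*(i) As $\Delta\to0$, $\|e_{k_*}\|\to0$ uniformly over $\mathcal S(\Delta,\infty)$.*

*(ii) Let (6) hold with $\mu\ne\gamma$, and put $p=\min\{\mu,\gamma\}$. Then $\|e_{k_*}\|\lesssim\Delta^{p/(1+p)}$ on $\mathcal S(\Delta,\infty)$.*

*(iii) Let (6) hold with $\gamma<\mu<\gamma(3\vartheta)$, and let $\varepsilon_D\le1$. Then, on $\mathcal S(\Delta,\varepsilon_D)$,*
$$\|e_{k_*}\|\lesssim\max\Bigl\{\Delta^{\frac\mu{1+\mu}},\ \varepsilon_D^{\frac{\mu-\gamma}{1+\gamma}}\Delta^{\frac\gamma{1+\gamma}}\Bigr\}.$$

*Proof.* We first show that, for $j\le k_*$, $x\in\operatorname{ran}A^*$ and $N\ge1$,
$$\|e_{k_*}\|\lesssim E:=\|e_j-x\|+N^{-\gamma/2}[x]_\gamma+\sqrt N\Delta.\tag{11}$$
Apply Lemmas 3.5 and 3.7 with $l=\min\{k_*,j+\lfloor N\rfloor\}$. By (8) and the Cauchy–Schwarz inequality, $\sum_{j\le k<l}\|q_k\|\lesssim\sqrt N\Delta$. If $l=j+\lfloor N\rfloor$, then $\|e_{k_*}\|\le\|e_l\|\lesssim E$. Otherwise $l=k_*$, and (9) gives
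$$\|e_l\|^2=\langle w,Ae_l\rangle+\langle z,e_l\rangle\lesssim E^2+E\|e_l\|.$$
This proves (11).

(i) The range of $A^*$ is dense. Use (11) with $j=0$, $N=1/\Delta$ and $x$ close to $e_0$.

(ii) Let $\Pi_T$ be the spectral projection of $A^*A$ for $(1/T,\infty)$, so that $\Pi_1=0$. By (6), $\|e_0-\Pi_Te_0\|\lesssim T^{-\mu/2}$. For $1\le T\le T'\le2T$, the vector $(\Pi_{T'}-\Pi_T)e_0$ has the form $A^*w$, with $\|A^*w\|\lesssim T^{-\mu/2}$ and $\|w\|\lesssim T^{(1-\mu)/2}$. Summing over dyadic scales gives, for $1\le T\le N$,
$$[\Pi_Ne_0]_\gamma\lesssim N^{\frac{\gamma-\mu}2}\quad(\mu<\gamma),\qquad[(\Pi_N-\Pi_T)e_0]_\gamma\lesssim T^{\frac{\gamma-\mu}2}\quad(\mu>\gamma).\tag{12}$$
Use (11) with $j=0$, $x=\Pi_Ne_0$ and $N=\Delta^{-2/(1+p)}$.

(iii) Put $D=\max\{\varepsilon_D,\Delta^{1/(1+\mu)}\}$. The asserted bound is $D^{(\mu-\gamma)/(1+\gamma)}\Delta^{\gamma/(1+\gamma)}$. Let $T=\lfloor c_0D^{-2}\rfloor$, where $c_0\in(0,1]$ is fixed below. If $T=0$, the bound follows from (ii). Otherwise $T\asymp D^{-2}$ and $\Delta\le T^{-(1+\mu)/2}$. Put $j=\min\{T,k_*\}$.

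*Step 1: the first $j$ iterations.* Choose $\beta\in(3\vartheta,1)$ with $\gamma(\beta)>\mu$. By (5) and the separation argument of Lemma 3.5, $D\mathcal F(m_k)^*r_k=A^*g_k'$ with $\|g_k'-r_k\|\le\vartheta\|r_k\|$. Together with (9), this gives
$$e_{k+1}=e_k-A^*g_k'-q_k',\qquad\|g_k'-Ae_k\|\le\beta\|Ae_k\|+2\Delta,\qquad\|q_k'\|\le\varepsilon_D\|r_k\|.$$
Apply Lemma 3.7 from time $0$ to time $k$, with $N=k$ and $x=\Pi_ke_0$. Using (12) with $\gamma(\beta)$ in place of $\gamma$, we obtain
$$\|e_k\|\lesssim k^{-\mu/2}+\varepsilon_D\sum_{i<k}\|r_i\|\qquad(1\le k\le j).$$

Let $M=\max_{k\le j}(k+1)^{\mu/2}\|e_k\|$. By (8), the indices $i<k$ in a block $2^n-1\le i<2^{n+1}-1$ contribute at most $c_\tau^{-1/2}2^{n/2}\|e_{2^n-1}\|$ to the sum. As $\mu<1$, it follows that $\sum_{i<k}\|r_i\|\lesssim Mk^{(1-\mu)/2}$. Hence $M\le K+K\sqrt{c_0}\,M$, with $K$ independent of $c_0$. Fix $c_0$ so that $K\sqrt{c_0}\le1/2$. Then $M\lesssim1$.

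*Step 2: restart at time $j$.* Return to the $g_k$ and $q_k$ of Lemma 3.5, and put $x_1=\Pi_Te_0-A^*\sum_{i<j}g_i$. By Step 1 and (6), $x_1=A^*w$ with $\|w\|\lesssim T^{(1-\mu)/2}$. Moreover,
$$e_j=x_1+(e_0-\Pi_Te_0)-\sum_{i<j}q_i,\qquad\Bigl\|\sum_{i<j}q_i\Bigr\|\lesssim\sqrt T\Delta\le T^{-\mu/2}.$$
If $j=T$, Step 1 gives $\|e_j\|\lesssim T^{-\mu/2}$. If $j=k_*$, the same bound follows from
$$\|e_j\|^2\lesssim\|w\|\Delta+T^{-\mu/2}\|e_j\|.$$
In both cases $\|x_1\|\lesssim T^{-\mu/2}$, so $[x_1]_\gamma\lesssim T^{(\gamma-\mu)/2}$.

Use (11) and (12) with $x=x_1+(\Pi_{N'}-\Pi_T)e_0$, and let $N'\to\infty$. For $N\ge T$ this gives
$$\|e_{k_*}\|\lesssim N^{-\gamma/2}T^{(\gamma-\mu)/2}+\sqrt N\Delta .$$
The choice $N=(T^{(\gamma-\mu)/2}/\Delta)^{2/(1+\gamma)}\ge T$ completes the proof. ∎

## 4 Lower bounds

**Assumption 4.1 (Spectrum).** The operator $A$ is compact, and its singular values $\sigma_1\ge\sigma_2\ge\dots$ satisfy $\sigma_{j+1}/\sigma_j\to1$.

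This holds, for example, if $\sigma_j\sim cj^{-b}$ with $b,c>0$. Write $Av_j=\sigma_ju_j$ for the singular system, and put $\lambda_j=\sigma_j^2$.

Call $x\in X$ *nonnegative* if $\langle x,v_j\rangle\ge0$ for all $j$. The operator $I-A^*A$ preserves nonnegativity. For nonnegative $x$ and $x'$, we have $\|x+x'\|\ge\|x\|$ and $\|A(x+x')\|\ge\|Ax\|$.

### 4.1 A slowly decaying trajectory

The following trajectory uses its permitted perturbation to move error towards smaller singular values. That error later produces a residual, which permits a further perturbation.

**Lemma 4.2 (Slow trajectory).** *Let Assumption 4.1 hold, let $0<\beta'<\beta<1$, and put $\gamma'=\gamma(\beta')$. There are $T_0\ge1$ and vectors $w_t\in\mathcal Y$, $t\ge T_0$, such that $x_t:=A^*w_t$ is nonnegative and*
$$\|(A^*A)^{s/2}x_t\|\asymp t^{-(\gamma'+s)/2}\qquad\text{for each fixed }s\ge-1.\tag{13}$$
*Moreover, $x_{t+1}=x_t-A^*(Ax_t+f_t)$, where*
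$$\|f_t\|\le\beta\|Ax_t\|,\qquad\|A^*f_t\|\lesssim t^{-1/2}\|Ax_t\|.$$

*Proof.* Put $\kappa=\sqrt{1-\beta'^2}$ and $a=1-\gamma'=(1-\kappa)/(1+\kappa)$. Define
$$w_t=t^a\sum_j(\lambda_j^a-\lambda_{j+1}^a)^{1/2}e^{-\kappa\lambda_jt}u_j,\qquad\nu=\sum_j(\lambda_j^a-\lambda_{j+1}^a)\,\delta_{\lambda_j}.$$
By telescoping, $\nu((0,x])\le x^a$. By Assumption 4.1, $\nu((0,x])/x^a\to1$ as $x\to0$. For $p\ge0$ and $\phi(x)=x^pe^{-x}$, integration by parts and dominated convergence give
$$(2\kappa t)^a\int\phi(2\kappa t\lambda)\,d\nu(\lambda)\ \longrightarrow\ -\int_0^\infty\phi'(x)x^a\,dx=a\,\Gamma(a+p)\tag{14}$$
as $t\to\infty$. Hence $\|(AA^*)^{p/2}w_t\|^2\asymp t^{a-p}$, which proves (13).

Differentiation in $t$ gives $-\dot w_t-Ax_t=-\bigl((1-\kappa)AA^*+a/t\bigr)w_t$. By (14),
$$\begin{aligned}\frac{\|\dot w_t+Ax_t\|^2}{\|Ax_t\|^2}\ \longrightarrow\ &\frac{(1-\kappa)^2\Gamma(a+2)+4\kappa(1-\kappa)a\Gamma(a+1)+4\kappa^2a^2\Gamma(a)}{\Gamma(a+2)}\\&=(1-\kappa)^2+\frac{4\kappa a}{a+1}=1-\kappa^2=\beta'^2 .\end{aligned}$$
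The moment bounds also give $\|Ax_t\|\asymp t^{a/2-1}$, $\|\ddot w_t\|\lesssim t^{a/2-2}$ and $\|A^*(\dot w_t+Ax_t)\|\lesssim t^{a/2-3/2}$.

Set $f_t=w_t-w_{t+1}-Ax_t$. By Taylor's formula, it differs from $-\dot w_t-Ax_t$ by $O(t^{a/2-2})$. Both bounds on $f_t$ follow for large $t$. ∎

### 4.2 Realisation by neural operators

The next proposition is a converse to Lemma 3.5. For linear problems it loses nothing in the cone constant.

**Proposition 4.3 (Realisation of admissible sequences).** *Let Assumptions 3.1, 3.2 and 4.1 hold. Let $(d_k)_{k\ge0}$ be $\beta$-admissible with $\beta<\eta_-$ and $d_k\to0$. Let $\|\tilde m-m^\dagger\|+\|d_0\|\le\rho$ and $0<\epsilon\le\rho$. There is a neural operator $G$ with the following properties.*

*(i) On $B_{2\rho}$, it satisfies the two-point cone condition, $\|DG\|\le L$ and $\|G-\mathcal F\|\le\epsilon$.*

*(ii) The iteration (1), started at $\tilde m+d_0$ with data $G(\tilde m)$, satisfies $\|m_k-\tilde m-d_k\|\le\epsilon$ for all $k\ge0$.*

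*(iii) If $\vartheta=0$, then on $B_{2\rho}$,*
$$\|DG-D\mathcal F\|\le\epsilon+\sup_{k:\,d_k\ne0}\frac{\|A^*(g_k-Ad_k)\|}{\|Ad_k\|},$$
*where an empty supremum is zero.*

The proof is given in Appendix A.

### 4.3 Saturation and the necessary derivative accuracy

**Theorem 4.4 (Lower bounds for every stopping rule).** *Let Assumptions 3.1, 3.2 and 4.1 hold, and let $\gamma(\eta_-)<\gamma'<1$.*

*(i) For every $m_0\in B_{\rho/2}\setminus\{m^\dagger\}$ there is $c>0$ such that, for each $0<\Delta\le1$, some pair $(G,y^\delta)\in\mathcal S(\Delta,\infty)$ gives*
$$\inf_{k\ge0}\|e_k\|\ge c\,\Delta^{\frac{\gamma'}{1+\gamma'}}.$$

*(ii) Let $\vartheta=0$ and $\gamma'<\mu<1$. There is $c>0$ such that, whenever $\Delta^{1/(1+\mu)}\le\varepsilon_D\le1$, some $m_0$ satisfying (6) and some pair $(G,y^\delta)\in\mathcal S(\Delta,\varepsilon_D)$ give*
$$\inf_{k\ge0}\|e_k\|\ge c\,\varepsilon_D^{\frac{\mu-\gamma'}{1+\gamma'}}\Delta^{\frac{\gamma'}{1+\gamma'}}.$$

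*In both cases $G$ is a neural operator and all iterates lie in $B_{2\rho}$.*

*Proof.* Choose $\beta'<\beta<\beta''<\eta_-$ with $\gamma(\beta')=\gamma'$. We use the vectors of Lemma 4.2.

*Step 1: an admissible sequence starting at $e_0$.* In case (i), choose the signs of the singular vectors so that $e_0$ is nonnegative. Put $T=T_0$, and fix $H>0$ with $H\|w_{T+1}\|\le\beta\|Ae_0\|$. Define
$$\bar e_0=e_0,\qquad\bar e_k=(I-A^*A)^ke_0+Hx_{T+k}\quad(k\ge1).\tag{15}$$
The increments correspond to $g_0=Ae_0-Hw_{T+1}$ and $g_k=A\bar e_k+Hf_{T+k}$ for $k\ge1$. Nonnegativity gives $\|A\bar e_k\|\ge H\|Ax_{T+k}\|$ for $k\ge1$, so the sequence is $\beta$-admissible.

In case (ii), put
$$T=K_1\varepsilon_D^{-2},\qquad H=c_1T^{(\gamma'-\mu)/2},\qquad\bar e_k=Hx_{T+k}\quad(k\ge0),$$
where $K_1\ge T_0$ is fixed in Step 3. This sequence is $\beta$-admissible. By (13) with $s=-\mu$, the initial error $e_0=\bar e_0$ satisfies (6) when $c_1$ is a small constant.

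*Step 2: choice of the data.* In both cases $t_*:=(H/\Delta)^{2/(1+\gamma')}\gtrsim T$. Let $N\ge1$ be the least integer with $T+N\ge t_*$, so that $T+N\asymp t_*$. For a constant $\zeta\in(0,1]$, put
$$z=\zeta Hx_{T+N},\qquad\tilde m=m^\dagger+z,\qquad d_k=\begin{cases}\bar e_k-z,&k\le N,\\(I-A^*A)^{k-N}d_N,&k>N.\end{cases}$$
By (13), there is $K$, independent of $\zeta$, $\Delta$ and $\varepsilon_D$, such that
$$\|Az\|\le K\zeta\Delta,\qquad\|Az\|\le K\zeta\|A\bar e_k\|,\qquad\|z\|\le K\zeta\|\bar e_k\|\qquad(0\le k\le N).$$
Fix $\zeta$ with $K\zeta\le1/4$ and $(\beta+K\zeta)/(1-K\zeta)\le\beta''$. Then $(d_k)$ is $\beta''$-admissible, $d_k\to0$, and $\|z\|+\|d_0\|\le\rho$.

We have $\|z+d_k\|\ge\|z\|$ for all $k$. For $k\le N$ this follows from the last display. For $k>N$ it follows from the nonnegativity of $z$ and $d_N$.

Apply Proposition 4.3 with $\epsilon\le\min\{\Delta/4,\|z\|/2\}$, and take $y^\delta=G(\tilde m)$. Then
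$$\|y^\delta-y^\dagger\|+\sup_{B_{2\rho}}\|G-\mathcal F\|\le2\|Az\|+2\epsilon\le\Delta,$$
and
$$\inf_k\|e_k\|\ge\tfrac12\|z\|\asymp Ht_*^{-\gamma'/2}=H^{\frac1{1+\gamma'}}\Delta^{\frac{\gamma'}{1+\gamma'}}.$$
This proves (i). It also proves the error bound in (ii), since there $H\asymp\varepsilon_D^{\mu-\gamma'}$.

*Step 3: the derivative error in (ii).* For $k<N$ we have $g_k-Ad_k=Hf_{T+k}+Az$ and $\|Ad_k\|\ge\frac34\|A\bar e_k\|$. Lemma 4.2 therefore gives
$$\|A^*(g_k-Ad_k)\|\le K_2T^{-1/2}\|Ad_k\|,$$
with $K_2$ independent of $T$. For $k\ge N$ we take $g_k=Ad_k$. Choose $K_1\ge4K_2^2$ and $\epsilon\le\varepsilon_D/2$. Proposition 4.3(iii) then gives $\|DG-D\mathcal F\|\le\varepsilon_D$. ∎

Let $\mathcal E_\mu(\Delta,\varepsilon_D)$ be the supremum of $\|e_{k_*}\|$ over all initial errors satisfying (6) and all pairs in $\mathcal S(\Delta,\varepsilon_D)$.

**Corollary 4.5 (Exact exponents for linear problems).** *Let Assumptions 3.1, 3.2 and 4.1 hold with $\vartheta=0$, and put $\gamma=\gamma(\eta)$. For every $\mu>0$,*
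$$\lim_{\Delta\to0}\frac{\log\mathcal E_\mu(\Delta,\infty)}{\log\Delta}=\min\Bigl\{\frac\mu{1+\mu},\ \frac{2\sqrt{1-\eta^2}}{1+3\sqrt{1-\eta^2}}\Bigr\}.$$
*For $\gamma<\mu<1$ and $q\ge0$,*
$$\lim_{\Delta\to0}\frac{\log\mathcal E_\mu(\Delta,\Delta^q)}{\log\Delta}=\min\Bigl\{\frac\mu{1+\mu},\ \frac{\gamma+q(\mu-\gamma)}{1+\gamma}\Bigr\}.$$
*For these $\mu$ and any function $\varepsilon_D(\Delta)\in(0,1]$,*
$$\mathcal E_\mu(\Delta,\varepsilon_D)=O\bigl(\Delta^{\frac\mu{1+\mu}}\bigr)\quad\Longleftrightarrow\quad\varepsilon_D=O\bigl(\Delta^{\frac1{1+\mu}}\bigr).$$
*The same statements hold when $G$ is restricted to neural operators.*

*Proof.* The classical bound $\mathcal E_\mu\gtrsim\Delta^{\mu/(1+\mu)}$ holds for every $\varepsilon_D>0$. To see this, let $\sigma_j$ be the largest singular value not exceeding $\Delta^{1/(1+\mu)}$, and take $e_0=\frac12\min\{1,\rho\}\sigma_j^\mu v_j$. Apply Proposition 4.3 with $\tilde m=m_0$, $d_k=0$ and small $\epsilon$. The iteration is then stationary.

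The remaining lower bounds follow from Theorem 4.4, with $\gamma'\downarrow\gamma$ for the two limits. For the equivalence, note that the bound in Theorem 4.4(ii) equals
$$c\,\Delta^{\frac\mu{1+\mu}}\bigl(\varepsilon_D/\Delta^{\frac1{1+\mu}}\bigr)^{\frac{\mu-\gamma'}{1+\gamma'}}.$$
The upper bounds are Theorem 3.8. For $\mu=\gamma$, apply that theorem with source orders increasing to $\gamma$. ∎

**Remark 4.6 (Weaker norms).** For $0\le s<1$, each bound $E$ in Theorem 3.8(ii),(iii) and Theorem 4.4 becomes $E^{1-s}\Delta^s$ in the norm $\|(A^*A)^{s/2}\cdot\|$. The upper bounds follow from (9) by interpolation. The lower bounds follow from (13) and nonnegativity, with $\epsilon$ chosen small enough. If $\|Ah\|\asymp\|C^bh\|_{\mathcal M}$ for some $b>0$, the Heinz inequality shows that $s=1/(2b+1)$ gives a norm equivalent to that of $\mathcal M$.

**Remark 4.7 (The loss is caused by the iteration).** Consider the points $m=m_0+(A^*A)^{\mu/2}v'$ with $\|v'\|\le\rho/2$ and $\|G(m)-y^\delta\|\le\Delta$. Under (6), $m^\dagger$ is one of them. Each satisfies $\|A(m-m^\dagger)\|\lesssim\Delta$, and hence $\|m-m^\dagger\|\lesssim\Delta^{\mu/(1+\mu)}$ by interpolation. The surrogate and data therefore contain enough information for the optimal order, although no iterate in Theorem 4.4(i) attains it when $\mu>\gamma'$.

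### 4.4 Exact forward maps

The same trajectory can be built into one fixed nonlinear operator.

**Corollary 4.8 (Saturation without a surrogate).** *Let $A:X\to\mathcal Y$ be injective and satisfy Assumptions 3.2 and 4.1. Let $\gamma(\eta)<\gamma'<1$, and let $m_0$ be a nonzero multiple of $v_1$. There is an injective $F\in C^1(X,\mathcal Y)$ with $F(0)=0$ and $DF(0)=A$ that satisfies the two-point cone condition on $X$ and*
$$\|(DF(m)-A)h\|\le\eta\|Ah\|\qquad(m,h\in X).$$
*For $k\ge1$, its Landweber iterates from $m_0$ with data $0$ satisfy*
$$\|m_k\|\asymp k^{-\gamma'/2},\qquad\|F(m_k)\|\asymp k^{-(1+\gamma')/2}.$$
*The discrepancy principle at level $\delta\to0$ thus gives an error of exact order $\delta^{\gamma'/(1+\gamma')}$.*

*Proof.* Use (15) with $e_0=m_0$, $\gamma(\beta')=\gamma'$ and $\beta'<\beta<\eta$. The points $z_k=A\bar e_k$ are distinct, nonzero and tend to zero. Put
$$R_kh=\langle g_k-z_k,h\rangle\,z_k/\|z_k\|^2.$$
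Then $\|R_k\|\le\beta$, and $\|R_kA\|\to0$ by Lemma 4.2.

Define the maps $S_k$ of Lemma A.1 with $Z=\mathcal Y$, $\varphi=I$, $\vartheta=0$ and $b=\beta$. Take $\xi_k\to0$, and take $s_k$ no larger than the distance from $z_k$ to zero or to any other $z_j$. By that lemma, every partial sum of
$$F=A+\sum_kS_k\circ A$$
satisfies the cone condition and the derivative inequality.

The terms $S_k\circ A$ have disjoint supports and vanish near zero. By (4), their values and derivatives tend to zero uniformly. The series therefore converges in $C^1$, and both inequalities pass to the limit. Integrating the derivative inequality shows that $F$ is injective.

Finally, $F(\bar e_k)=z_k$ and $DF(\bar e_k)^*z_k=A^*g_k$, so $m_k=\bar e_k$. The first term of (15) decays geometrically, and (13) gives the rates. ∎

## 5 Conclusions

The theorem of Gai et al. (2026) gives convergence without derivative accuracy. Under its one-point cone condition, compactness of the preconditioner cannot be removed, and convergence in $\mathcal M_C$ can fail. The two-point condition removes both restrictions for range invariant problems, but the rates saturate. For linear problems with $\sigma_{j+1}/\sigma_j\to1$, the saturation index is exactly $\gamma(\eta)$. For source orders strictly between this index and one, derivative accuracy $O(\Delta^{1/(1+\mu)})$ is necessary and sufficient to guarantee the optimal order.

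The lower bounds are worst-case statements. We do not bound the size or the second derivatives of the networks, and we do not claim that training produces them. We also do not assert that the map in Corollary 4.8 has a Lipschitz derivative. In the saturated regime the bounds match in the exponent, which leaves room for factors $\Delta^{o(1)}$. For nonlinear problems we locate the saturation index only between $\gamma(\eta+7\vartheta)$ and $\gamma(\eta-7\vartheta)$.

## Appendix A. Construction of the surrogates

### A.1 Prescribing derivatives within the cone

**Lemma A.1.** *Let $Z$ be a closed subspace of $\mathcal Y$, with inclusion $\iota$. Let $\varphi$ be a $\mathcal Y$-valued $C^1$ map near a convex set $\mathcal K\subset Z$, with $\|D\varphi-\iota\|\le\vartheta$ on $\mathcal K$. Let $z_k\in Z$ be finitely many distinct points, and let $s_k\in(0,1]$ be at most the distance from $z_k$ to the others. Let $R_k\in\mathcal L(Z,\mathcal Y)$ satisfy $\|R_k\|\le b$, and suppose that*
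$$b+3\vartheta+12\xi\le\eta<1.$$
*For $(\xi_k,s_k)$-cutoffs $\chi_k$ with $0<\xi_k\le\xi$, put*
$$S_k(z)=\chi_k(\|z-z_k\|)R_k(z-z_k),\qquad\psi=\varphi+\sum_kS_k .$$
*Then every $C^1$ map $f$ with $\|Df-D\psi\|\le\xi$ on $\mathcal K$ satisfies the two-point cone condition and $\|Df-\iota\|\le\eta$ on $\mathcal K$.*

*Proof.* Put $S=\sum_kS_k$. The closed balls of radii $\xi s_k$ about the $z_k$ are disjoint. Let $z,z'\in\mathcal K$ and $h=z'-z$. We claim that, for some $k$ and some $0\le c'\le c\le1$,
$$\|DS(z)-cR_k\|\le\xi,\qquad\|S(z')-S(z)-c'R_kh\|\le4\xi\|h\|.\tag{16}$$

Suppose first that $z$ and $z'$ lie in different balls, with indices $k$ and $j$. Then
$$\|S(z)\|+\|S(z')\|\le2\xi\|z_k-z_j\|\le4\xi\|h\|.$$
Take $c=\chi_k(\|z-z_k\|)$ and $c'=0$, and use (4).

Otherwise at most one term $S_k$ is involved. Let $t\le t'$ be the two numbers $\|z-z_k\|$ and $\|z'-z_k\|$ in increasing order. Take $c=\chi_k(\|z-z_k\|)$ and $c'=\chi_k(t')\le c$. The first bound in (16) is again (4). The second error is zero if $t=0$, and otherwise is at most
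$$t\,|\chi_k(t)-\chi_k(t')|\le\xi t\log(t'/t)\le\xi(t'-t)\le\xi\|h\|.$$
This proves (16).

The derivative of $f-\iota-S$ has norm at most $\vartheta+\xi$ on $\mathcal K$. Hence
$$\|f(z')-f(z)-Df(z)h\|\le\bigl((1-c')b+2\vartheta+7\xi\bigr)\|h\|,$$
$$\|f(z')-f(z)\|\ge(1-c'b-\vartheta-5\xi)\|h\|.$$
The cone condition follows because
$$(1-c')b+2\vartheta+7\xi\le\eta-c'b-\vartheta-5\xi\le\eta(1-c'b-\vartheta-5\xi).$$
Also $\|Df-\iota\|\le b+\vartheta+2\xi\le\eta$. ∎

### A.2 Proof of Proposition 4.3

Translate so that $m^\dagger=0$ and $y^\dagger=0$. Let $l$ be the first index with $\|d_l\|<\epsilon/8$. By (10), the vectors $d_0,\dots,d_{l-1}$ are distinct and nonzero.

*Step 1: reduction to finite dimensions.* Let $P_n$ project onto $\operatorname{span}\{v_1,\dots,v_n\}$, and let $Z_n=\operatorname{span}\{u_1,\dots,u_n\}$. The encoder
$$\Psi_nm=\sum_{j\le n}\langle D\mathcal F(0)m,u_j\rangle u_j$$
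is bounded on $\mathcal M$ and equals $AP_n$ on $X$. The set $\mathcal K=\Psi_nB_{2\rho}$ is compact and convex.

Let $Q_n$ be the orthogonal projections onto increasing finite-dimensional spaces $Y_n\supset Z_n$ with dense union in $\mathcal Y$. Define $\varphi(z)=Q_n\mathcal F(A^{-1}z)$ for $z\in Z_n$ near $\mathcal K$. By (5), $\|D\varphi-\iota\|\le\vartheta$ on $\mathcal K$.

On $B_{2\rho}$ we have $\|\mathcal F(m)-\mathcal F(m')\|\le2\|A(m-m')\|$, so $\mathcal F(B_{2\rho})$ is relatively compact. Consequently $\varphi\circ\Psi_n=Q_n\circ\mathcal F\circ P_n\to\mathcal F$ uniformly on $B_{2\rho}$.

*Step 2: prescribing the first $l$ steps.* Put $\tilde z=\Psi_n\tilde m$ and, for $k<l$,
$$h_k=AP_nd_k,\qquad z_k=\tilde z+h_k,\qquad\bar r_k=\varphi(z_k)-\varphi(\tilde z).$$
For large $n$, the points $\tilde z,z_0,\dots,z_{l-1}\in\mathcal K$ are distinct. Let $g_k^n$ be the projection of $g_k$ onto $Z_n$, and define
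$$R_kh=\bigl\langle g_k^n-D\varphi(z_k)^*\bar r_k,\,h\bigr\rangle\,\frac{\bar r_k}{\|\bar r_k\|^2}.$$
We have
$$\|\bar r_k-h_k\|\le\vartheta\|h_k\|,\qquad\|D\varphi(z_k)^*\bar r_k-h_k\|\le(2\vartheta+\vartheta^2)\|h_k\|,\qquad\|g_k^n-h_k\|\le\beta\|Ad_k\|.$$
Since $h_k\to Ad_k$ and $\vartheta<1/14$,
$$\limsup_{n\to\infty}\|R_k\|\le\frac{\beta+2\vartheta+\vartheta^2}{1-\vartheta}\le\beta+4\vartheta<\eta-3\vartheta .$$

Thus Lemma A.1 applies for large $n$ and small $\xi$. Include $\tilde z$ among its points, with the zero operator. The resulting map $\psi$ takes values in $Y_n$, agrees with $\varphi$ at all these points, and satisfies $D\psi(z_k)^*\bar r_k=g_k^n$. The iterates for $\psi\circ\Psi_n$, with data $\psi(\tilde z)$, are therefore
$$\bar m_k=\tilde m+d_0+P_n(d_k-d_0)\qquad(k\le l).$$
For large $n$, they lie within $\epsilon/8$ of $\tilde m+d_k$.

*Step 3: network approximation.* Let $G=f\circ\Psi_n$, where the network $f$ approximates $\psi$ in $C^1$ on $\mathcal K$. Lemma A.1 gives the two-point cone condition and $\|DG\|\le(1+\eta)\|A\|\le L$. Taking $n$ large, then $\xi$ small, then $f$ close to $\psi$, we also obtain $\|G-\mathcal F\|\le\epsilon$. This proves (i).

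The first $l$ iterates and the data $G(\tilde m)$ depend continuously on $f$ in $C^1$. We may therefore arrange that $\|m_k-\tilde m-d_k\|\le\epsilon/4$ for $k\le l$. In particular $\|m_l-\tilde m\|\le\epsilon/2$. By (7) with $\tilde\Delta=0$, the distance to $\tilde m$ never increases afterwards. Since $\|d_k\|<\epsilon/8$ for $k\ge l$, this proves (ii).

If $\vartheta=0$, then $\varphi=\iota$ on $\mathcal K$ and $D\mathcal F=A$ on $B_{2\rho}$. By (16),
$$\|DG-A\|\le\|AP_n-A\|+\max_{k<l}\|R_kAP_n\|+2\xi .$$
Here $\|R_kAP_n\|=\|P_nA^*(g_k-Ad_k)\|/\|h_k\|$, which tends to $\|A^*(g_k-Ad_k)\|/\|Ad_k\|$ as $n\to\infty$. The same choices of $n$, $\xi$ and $f$ can thus be made to give (iii). ∎
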